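# Pre-invex functions of few variables and Helly's theorem

Claude

*Autonomous unpublished manuscript*

We ask what the number of variables of a pre-invex function says about its range. For a cone with interior in a separable normed space, the open upper image of any convexlike function is shown to be that of a locally Lipschitz pre-invex function on $\mathbb R^2$, and of a smooth one on $\mathbb R^3$. Neither dimension can be lowered, because Helly's theorem for strict inequalities holds for all pre-invex functions of one variable and for differentiable pre-invex functions on $\mathbb R^2$. It fails on $\mathbb R^2$ for smooth functions which are only invex and convexlike.

## 1. Introduction

Let $Y$ be a real normed space and $K\subseteq Y$ a closed convex cone with nonempty interior. Write $a\leqslant b$ for $b-a\in K$. A function $f$ from a nonempty set $S$ to $Y$ is $K$-*convexlike* if $f(S)+K$ is convex. When $S\subseteq\mathbb R^n$, it is $K$-*pre-invex*, with *kernel* $\eta\colon S\times S\to\mathbb R^n$, if for all $x,y\in S$ and $0\leqslant\lambda\leqslant1$ the point $y+\lambda\eta(x,y)$ lies in $S$ and

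$$f(y+\lambda\eta(x,y))\leqslant\lambda f(x)+(1-\lambda)f(y).\tag{1.1}$$

For $Y=\mathbb R^m$ and $K=\mathbb R^m_+$ we omit the prefix $K$. Thus "$f=(f_1,\dots,f_m)$ is pre-invex" means that the $f_i$ are pre-invex with a common kernel.

Condition (1.1) appears in Ben-Israel and Mond [**2**] and was developed by Weir and Jeyakumar [**13**] and Weir and Mond [**14**]. The theory in [**13**] rests on two of its consequences. First, $f$ is convexlike, so the alternative theorems of Hayashi and Komiya [**5**] and Jeyakumar [**6**] apply. Second, when directional derivatives exist,

$$f'(y,\eta(x,y))\leqslant f(x)-f(y),\tag{1.2}$$

which for differentiable $f$ is the *invexity* of Hanson [**4**]. Pini [**11**] and Mohan and Neogy [**9**] compared invexity with pre-invexity; see also Zălinescu [**15**]. Martínez-Legaz [**7**] characterised the families which are invex with a common kernel, and Nishioka [**10**] has given explicit constructions of kernels.

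These results do not depend on the number of variables. In convex programming that number enters through Helly's theorem [**12**, Section 21]. Say that $f\colon S\to\mathbb R^m$, with $S\subseteq\mathbb R^n$, has the *Helly property* if the system

$$f_i(x)<0,\qquad i=1,\dots,m,\tag{1.3}$$

is solvable whenever each subsystem of at most $n+1$ inequalities is solvable. This is a restriction on the *open upper image*

$$U(f)=f(S)+\operatorname{int}K,$$

a set which also determines the Lagrangian dual of a program. We ask whether $n$ restricts $U(f)$ when $f$ is pre-invex.

To our knowledge this question has not been considered. The closest results are the topological Helly theorems of Matoušek [**8**] and of Goaoc, Paták, Patáková, Tancer and Wagner [**3**]. These require, among other things, a bound on the number of components of the solution sets. Condition (1.1) gives no such bound, since the distance to $\mathbb Z^n$ is pre-invex.

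The answer depends on both dimension and smoothness. For pre-invex functions on $\mathbb R^n$, the table gives the least $k$ such that every unsolvable system (1.3) has an unsolvable subsystem of at most $k$ inequalities.

| | $n=1$ | $n=2$ | $n\geqslant3$ |
|---|---|---|---|
| differentiable, or $C^\infty$ | 2 | 3 | none |
| locally Lipschitz and directionally differentiable | 2 | none | none |

The finite entries are attained by affine functions. The entry 3 is proved in Section 2, and it does not follow from the two consequences of (1.1) mentioned above. Section 3 shows that in the remaining cases $n$ imposes no restriction at all: for separable $Y$, the open upper image of every convexlike function occurs.

We begin with a normalisation and two short results. Call (1.3) *critical* if it is unsolvable but all its proper subsystems are solvable. To prove the Helly property it suffices to exclude critical systems with $m\geqslant n+2$.

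**LEMMA 1.1.** *Let $f$ be pre-invex, $m\geqslant2$, and let (1.3) be critical. After subtracting a constant from the $f_i$ and multiplying them by positive numbers, there are $x_1,\dots,x_m\in S$ such that*

$$\sum_i f_i\geqslant0\ \text{ on } S,\qquad 0\in\operatorname{cl}f(S),\qquad f_i(x_j)\leqslant-1\quad(i\neq j).\tag{1.4}$$

PROOF: Let $x_j$ solve every inequality but the $j$th. Subtract the nonnegative number $\inf_S\max_i f_i$ from each $f_i$. The system remains unsolvable, so by the alternative theorem [**13**, Theorem 2.1] there is $0\neq\tau\in\mathbb R^m_+$ with $\tau f\geqslant0$ on $S$. Evaluation at $x_j$ gives $\tau_j>0$. Hence $f\to0$ along any sequence on which $\max_i f_i\to0$. Now replace $f_i$ by $N\tau_if_i$ with $N$ large. ∎

**THEOREM 1.2.** *Every pre-invex $f\colon S\to\mathbb R^m$ with $S\subseteq\mathbb R$ has the Helly property.*

PROOF: Suppose (1.4) holds with $m\geqslant3$, and choose $y$ with all $f_i(y)<1$. Two of the numbers $\eta(x_j,y)$ lie weakly on the same side of $0$, say $\eta(x_1,y)=\lambda\eta(x_2,y)$ with $0\leqslant\lambda\leqslant1$. Put $z=y+\eta(x_1,y)$. Applying (1.1) to $x_1$ gives $f_i(z)\leqslant-1$ for $i\ne1$, and applying it to $x_2$ gives $f_1(z)<1$. This contradicts (1.4). ∎

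**THEOREM 1.3.** *Let $S\subseteq\mathbb R^n$ and let $f\colon S\to\mathbb R^m$ be pre-invex, with $\eta(x,\cdot)$ continuous for each $x$. Then $f$ has the Helly property.*

PROOF: We adapt Radon's proof of Helly's theorem. Suppose (1.4) holds with $m\geqslant n+2$, and fix $y_0\in S$. For $p$ in the unit simplex of $\mathbb R^m$ put

$$y_j=y_{j-1}+\frac{p_j}{\max_i p_i}\,\eta(x_j,y_{j-1}),\qquad \psi(p)=y_m.$$

Then $\psi$ is continuous. One of the coefficients equals $1$, so $f(\psi(p))$ is at most a convex combination of those $f(x_j)$ with $p_j>0$. Thus $f_i(\psi(p))\leqslant-1$ whenever $p_i=0$.

By the topological Radon theorem [**1**], a continuous map from a simplex of dimension greater than $n$ to $\mathbb R^n$ identifies two points with disjoint supports. At their common image every $f_i$ is at most $-1$, contradicting (1.4). ∎

## 2. Pre-invex functions and inequalities in two variables

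In this section nothing is assumed about the kernel, and no level set is assumed bounded. Call a real function *regular* if it is continuous and, at each $y$, the derivative $f'(y,d)$ exists for all $d$ and is convex in $d$. Differentiable functions and finite convex functions on $\mathbb R^n$ are regular. The pre-invex function $-|x|$ of [**13**] is not.

**THEOREM 2.1.** *Let $f\colon\mathbb R^2\to\mathbb R^m$ be pre-invex with regular components. Then $f$ has the Helly property.*

PROOF: Suppose (1.4) holds with $m\geqslant4$. We shall find a region in which, far out, the argument of Theorem 1.2 can be repeated.

Write $\mathbf 1=(1,\dots,1)$ and use the maximum norm on $\mathbb R^m$. The convex set $W=\operatorname{cl}(f(\mathbb R^2)+\mathbb R^m_+)$ has nonempty interior and has $0$ on its boundary. So the set $B$ of its boundary points of norm at most $1/2$ is infinite. For $w\in B$ and $\varepsilon>0$ consider the nonempty closed set

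$$A(w,\varepsilon)=\{x: f(x)\leqslant w+\varepsilon\mathbf 1\}.$$

*Step 1. No point of $B$ is attained.* Let $w\in B$. A hyperplane supporting $W$ at $w$ gives $0\ne\tau\in\mathbb R^m_+$ with $\tau(f-w)\geqslant0$, and evaluation at $x_j$ gives $\tau_j>0$. Hence there is a constant $c$, depending on $w$, such that

$$\|f(x)-w\|\leqslant c\varepsilon\qquad\text{for } x\in A(w,\varepsilon).\tag{2.1}$$

Suppose $f(y)=w$. By (1.2), $\eta(x_j,y)$ belongs to each of the convex sets $\{d:f_i'(y,d)<0\}$ with $i\neq j$. Since $m\geqslant4$, Helly's theorem in the plane gives a direction $d$ belonging to all $m$ sets. A small step from $y$ along $d$ contradicts $\tau(f-w)\geqslant0$. By continuity and (2.1), it follows that $A(w,\varepsilon)$ misses any given compact set when $\varepsilon$ is small.

*Step 2. Descent rays.* Let $y\in\mathbb R^2$ and $w\in B$. Choose $p_k\in A(w,1/k)$ and put $y_k=y+\eta(p_k,y)$. Then $y_k\in A(w,1/k)$, so $\|y_k\|\to\infty$. Pass to a subsequence along which the directions of the segments $[y,y_k]$ converge to $e$. For fixed $\ell\geqslant0$, apply (1.1) with $\lambda=\ell/\|y_k-y\|$ and let $k\to\infty$. This gives $f(y+\ell e)\leqslant f(y)$.

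So every $y$ is the origin of a *descent ray*, that is, a ray on which $f\leqslant f(y)$. If $y\in A(w,\delta)$, then this ray lies in $A(w,\delta)$, and so do the segments $[y,y_k]$ for large $k$.

*Step 3. A trapping region.* Take seven distinct points $w\in B$. By (2.1), the seven sets $A(w,\delta)$ are pairwise disjoint for small $\delta$. Construct a ray in each as in Step 2. Three of the rays have directions in an arc shorter than $\pi$. Choose linear coordinates $(t,s)$ such that $t$ increases along all three, and let $t_0$ exceed the values of $t$ at their origins.

Over $t\geqslant t_0$ the three rays are disjoint graphs, so one lies between the others. Let $G$ be the open convex set of points with $t>t_0$ lying strictly between the outer two. From now on $w$ is the point of $B$ belonging to the middle ray.

For large $k$, the segments $[y,y_k]$ defining the middle ray enter $G$. They miss the outer rays, and $t$ increases along them, so $y_k\in G$. Thus

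$$G\cap A(w,\varepsilon)\neq\emptyset\qquad\text{for all }\varepsilon>0.\tag{2.2}$$

The boundary of $G$ consists of parts of the outer rays and a compact segment. By Step 1 we can fix $0<\rho\leqslant\delta$ such that $A=A(w,\rho)$ misses this boundary. A connected subset of $A$ which meets $G$ then lies in $G$. In particular, a descent ray from a point of $A\cap G$ stays in $G$, so $t$ is strictly increasing along it.

*Step 4. A maximum principle.* Let $b_i<w_i+\rho$ for all $i$. Let $y,z\in G$, suppose $f\leqslant b$ on $[y,z]$, and let $R$, $R'$ be descent rays from $y$, $z$. We claim that, on each line $t=\text{constant}>\max\{t(y),t(z)\}$, we have $f\leqslant b$ between $R$ and $R'$.

By symmetry assume $t(y)\leqslant t(z)$. Over $t\geqslant t(y)$ consider two continuous graphs. The first is $R$. The second is $[y,z]\cup R'$ if $t(y)<t(z)$, and $R'$ otherwise. Let $Q\subseteq G$ be the closed region between them. Its boundary lies in $R\cup[y,z]\cup R'$, where $\phi=\max_i(f_i-b_i)$ is nonpositive.

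Suppose $\phi>0$ somewhere on $Q$. Choose $\gamma>0$ such that $\phi\geqslant\gamma$ somewhere on $Q$ and $b+\gamma\mathbf 1\leqslant w+\rho\mathbf 1$. Choose a smooth function $\kappa(t)$ with $0<\kappa<\gamma$ and $\kappa'>0$. Since $Q$ is bounded over bounded intervals of $t$, the nonempty closed set $\{p\in Q:\phi(p)\geqslant\kappa(t(p))\}$ has a point $p$ with least $t$.

This point is interior to $Q$, and $\phi<\kappa$ at nearby points with smaller $t$. Hence $\phi(p)=\kappa(t(p))<\gamma$, and so $p\in A\cap G$. Let $e$ be the direction of a descent ray from $p$. By Step 3, $t(e)>0$. For an index $i$ with $f_i(p)-b_i=\phi(p)$ we obtain

$$f_i'(p,e)\leqslant0,\qquad f_i'(p,-e)\leqslant-\kappa'(t(p))\,t(e)<0.$$

This contradicts the convexity of $f_i'(p,\cdot)$ and proves the claim.

*Step 5. Conclusion.* Choose $M\geqslant1$ with $f_j(x_j)-w_j\leqslant M$ for all $j$. Fix $0<\lambda<1$ with $\lambda M<\rho/2$, and then $0<\varepsilon<\rho/2$ with $(c+1)\varepsilon<\lambda/2$. By (2.2) there is $y\in G\cap A(w,\varepsilon)$. Put $z_j=y+\lambda\eta(x_j,y)$ for $j=1,2,3$.

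Since $f_i(x_j)-w_i\leqslant-1/2$ for $i\ne j$, (1.1) gives

$$f_j\leqslant w_j+\varepsilon+\lambda M,\qquad f_i\leqslant w_i+\varepsilon\quad(i\ne j)\qquad\text{on }[y,z_j],\tag{2.3}$$

$$f_i(z_j)\leqslant w_i+\varepsilon-\lambda/2\qquad(i\neq j).\tag{2.4}$$

By (2.3) the three segments lie in $A$, hence in $G$. Descent rays from $y,z_1,z_2,z_3$ therefore meet a distant line $t=\text{constant}$ at points $q,q_1,q_2,q_3$. Two of the $q_j$ lie weakly on the same side of $q$, so we may assume $q_1\in[q,q_2]$.

Step 4, with the bounds (2.3) for $j=2$, gives $f_1(q_1)\leqslant w_1+\varepsilon$. Also $f(q_1)\leqslant f(z_1)$. By (2.4), $q_1\in A(w,\varepsilon)$ and $f_2(q_1)\leqslant w_2+\varepsilon-\lambda/2<w_2-c\varepsilon$. This contradicts (2.1). ∎

**Remark.** Pre-invexity cannot be replaced by invexity together with convexlikeness. Let $m\geqslant4$, and let $\gamma$ be a smooth curve dense in the hyperplane $\sum w_i=0$ of $\mathbb R^m$. Put $f(t,s)=\gamma(s)+e^{-t}\mathbf 1$. Then (1.2) holds with $\eta(x,y)$ a large multiple of $(1,0)$, and

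$$f(\mathbb R^2)+\mathbb R^m_+=\Big\{w:\sum w_i>0\Big\}$$

is convex. Yet (1.3) is critical.

**THEOREM 2.2.** *Let $(f,g_1,\dots,g_m)$ be pre-invex on $\mathbb R^2$ with regular components, and let $g_i(\bar x)<0$ for all $i$ at some $\bar x$. Then all but at most two of the constraints can be deleted without changing $\mu=\inf\{f(x):g_i(x)\leqslant0,\ i=1,\dots,m\}$.*

PROOF: We may assume $\mu$ is finite. The system $f<\mu$, $g_1<0,\dots,g_m<0$ is unsolvable. By Theorem 2.1 it has an unsolvable subsystem of at most three inequalities, and this must include $f<\mu$. Keep only the constraints occurring in it. If $y$ satisfied these constraints and $f(y)<\mu$, then $y+\lambda\eta(\bar x,y)$ would solve the subsystem for small $\lambda>0$. ∎

## 3. Pre-invex functions and convexlike programming

Step 4 above fails at a ridge shaped like $-|x|$. We now use such ridges to reproduce, within the plane, all the segments of an arbitrary separable convex set, with errors absorbed by a small positive function.

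**THEOREM 3.1.** *Let $C$ be a nonempty convex subset of a separable normed space and let $\delta>0$. There are locally Lipschitz, directionally differentiable maps $\Phi\colon\mathbb R^2\to C$ and $h\colon\mathbb R^2\to(0,\delta]$ with the following property. For all $y\in\mathbb R^2$, $w\in C$ and $\varepsilon>0$ there is $d\in\mathbb R^2$ such that, for $0\leqslant\lambda\leqslant1$,*

$$\|\Phi(y+\lambda d)-(1-\lambda)\Phi(y)-\lambda w\|+h(y+\lambda d)\leqslant(1-\lambda)h(y)+\lambda\varepsilon.\tag{3.1}$$

PROOF: Rescaling the norm, we may take $\delta=1$. It suffices to work on the half-plane $\Pi=\{(t,s):t\geqslant1\}$, with segments in $\Pi$, and then compose with $(t,s)\mapsto(1+|t|,s)$. On $\Pi$ put $h=h(t)=t^{-1/4}$. Let $w_1,w_2,\dots$ list a countable dense subset of $C$, each member occurring infinitely often.

For $y=(t_0,s_0)\in\Pi$, the ray from $y$ with slope $v$ is

$$y_v(t)=(t,\,s_0+v(t-t_0)),\qquad t\geqslant t_0.$$

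Its *intercept* is $s_0-vt_0$. Call $v$ *$c$-good at $y$* for a map $\Psi$ if

$$\|\Psi(y_v(t))-\Psi(y)\|\leqslant c\,(h(t_0)-h(t))\qquad\text{for all }t\geqslant t_0.$$

Put $c_k=\frac12-2^{-k}$. We construct bounded maps $\Phi_k\colon\Pi\to C$ and constants $L_k\geqslant1$ such that

(i) $\|\Phi_k(t,s)-\Phi_k(t,s')\|\leqslant L_k|s-s'|/t$;

(ii) at every $y\in\Pi$ there is a $c_k$-good slope for $\Phi_k$ whose intercept has modulus at most $L_k$.

Start with $\Phi_1\equiv w_1$, $L_1=1$ and the slopes $s_0/t_0$.

*Step 1. Perturbation of good slopes.* Suppose $\Phi_k$ has been constructed. Write $L=L_k$ and $\theta=2^{-k-3}/L$. For $\Phi_k$,

$$\text{if $v$ is $c_k$-good at $y$ and } |v'-v|\leqslant\theta h(t_0),\text{ then $v'$ is $c_{k+1}$-good at $y$.}\tag{3.2}$$

Indeed, by (i) and the inequality $1-\xi\leqslant4(1-\xi^{1/4})$ on $[0,1]$,

$$\|\Phi_k(y_{v'}(t))-\Phi_k(y_v(t))\|\leqslant L\theta h(t_0)(1-t_0/t)\leqslant2^{-k-1}(h(t_0)-h(t)).$$

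*Step 2. Insertion of ridges.* Choose $T=T_k\geqslant16$, with $T^{3/4}\geqslant T_{k-1}$ if $k>1$, and put $\alpha=T^{-1/2}$, $\beta=T^{-1/4}$. We take $T$ so large that

$$\alpha\leqslant\theta\beta,\qquad L\leqslant\alpha\beta T,\qquad L+\alpha T\leqslant\theta(\beta T)^{3/4}.\tag{3.3}$$

The last condition can be met because $1/2<9/16$. Define

$$\sigma(t,s)=\alpha^{-1}\operatorname{dist}(s,2\alpha t\mathbb Z),\qquad q=\frac{t-\sigma}{T+\sigma},\qquad u=\min\{1,\max\{0,q-2\beta\}\},$$

$$\Phi_{k+1}=(1-u)\Phi_k+uw_k.$$

Note that $0\leqslant\sigma\leqslant t$ and $t-\sigma=\alpha^{-1}\operatorname{dist}(s,\alpha t(2\mathbb Z+1))$. Since $q\leqslant t/T$, we have $u=0$ for $t\leqslant2\beta T$.

Where $q\geqslant2$ we have $u=1$. Where $q\leqslant2$ we have $|\partial q/\partial\sigma|=(1+q)^2/(t+T)\leqslant9/t$. So $u$ is Lipschitz in $s$ with constant $9/(\alpha t)$. As $\Phi_k$ is bounded, (i) holds for $\Phi_{k+1}$ with a suitable constant.

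To prove (ii), fix $y=(t_0,s_0)$ and let $v$ be the slope given by (ii) for $\Phi_k$. We find a slope $v'$ with $|v'-v|\leqslant\theta h(t_0)$, with intercept bounded independently of $y$, and with $u$ constant on its ray. Along that ray the increments of $\Phi_{k+1}$ are $1-u$ times those of $\Phi_k$, so (3.2) will complete the induction.

Suppose first that $t_0\leqslant\beta T$. Let $v'$ be an odd multiple of $\alpha$ with $|v'-v|\leqslant\alpha$. By (3.3), $\alpha\leqslant\theta h(t_0)$, and the new intercept $a'$ satisfies

$$|a'|\leqslant L+\alpha t_0\leqslant2\alpha\beta T.\tag{3.4}$$

On the ray, $t-\sigma\leqslant|a'|/\alpha\leqslant2\beta T$. Hence $q\leqslant2\beta$ and $u=0$ there.

Suppose next that $t_0>\beta T$. Write $s_0=2\alpha jt_0\pm\alpha\sigma(y)$ with $j\in\mathbb Z$, and put

$$\kappa=\frac{T+\sigma(y)}{T+t_0}\in(0,1],\qquad \ell(t)=\kappa(T+t)-T.$$

Then $\ell(t_0)=\sigma(y)$, and $0\leqslant\ell(t)\leqslant t$ for $t\geqslant t_0$. Take the ray $s=2\alpha jt\pm\alpha\ell(t)$ from $y$. On it $\sigma=\ell(t)$, so $q=1/\kappa-1$ is constant. Its intercept has modulus $\alpha T(1-\kappa)\leqslant\alpha T$. By (3.3) its slope $v'$ satisfies

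$$|v'-v|\leqslant(L+\alpha T)/t_0\leqslant\theta t_0^{-1/4},$$

as required.

*Step 3. The limit.* We have $T_k\to\infty$, and all $\Phi_j$ with $j>k$ agree on $\{t\leqslant2T_k\}$. Let $\Phi=\lim\Phi_k$. Locally, $\Phi$ is a finite combination of the $w_k$, with coefficients formed from smooth functions by finitely many maxima, minima and smooth operations. So it is locally Lipschitz and directionally differentiable.

*Step 4. Proof of (3.1).* Fix $y=(t_0,s_0)$, $w$ and $\varepsilon$. Moving $w$ by at most $\varepsilon/2$ and halving $\varepsilon$, we may assume $w=w_k$ for infinitely many $k$. Take such a $k$, large enough that $t_0\leqslant\beta T$ in the notation of Step 2. Then $\Phi(y)=\Phi_k(y)$.

Let $v$ be given by (ii) for $\Phi_k$. This time let $v'$ be an *even* multiple of $\alpha$ with $|v'-v|\leqslant\alpha$. By (3.2), $v'$ is $\frac12$-good for $\Phi_k$. Put $d=T(1,v')$.

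At $y+\lambda d$ we have $t=t_0+\lambda T\leqslant2T$, so $\Phi=\Phi_{k+1}$ there. The estimate (3.4) now gives $\sigma\leqslant2\beta T$, whence

$$\lambda-4\beta\leqslant\frac{\lambda-2\beta}{1+2\beta}\leqslant q\leqslant\lambda+\beta,\qquad 0\leqslant\lambda-u\leqslant\min\{\lambda,6\beta\}.$$

The vector inside the norm in (3.1) equals

$$(1-u)\big(\Phi_k(y+\lambda d)-\Phi_k(y)\big)+(\lambda-u)(\Phi(y)-w).$$

Put $\Delta=h(t_0)-h(t)\in[0,1]$ and $M=1+\|\Phi(y)-w\|$; the latter does not depend on $k$. The norm of this vector is at most $\frac12(1-\lambda)\Delta+M(\lambda-u)$. So (3.1) follows from

$$M\min\{\lambda,6\beta\}+\lambda h(t)\leqslant\tfrac12(1-\lambda)\Delta+\lambda\varepsilon.\tag{3.5}$$

If $t\leqslant2t_0$, then $\lambda\leqslant1/2$. The right side of (3.5) is then at least $\frac14|h'(2t_0)|T\lambda$, and the left side is at most $(M+1)\lambda$.

If $t\geqslant2t_0$, the right side is at least $\min\{\frac12(h(t_0)-h(2t_0)),\varepsilon\}$. The left side is at most $(6M+1)\beta$, because $\lambda h(t)\leqslant\lambda(\lambda T)^{-1/4}\leqslant\beta$.

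Thus (3.5) holds for all $\lambda\in[0,1]$ once $k$ is large. ∎

**Remark.** Let $\eta(x,y)$ be the vector $d$ belonging to $w=\Phi(x)$ and $\varepsilon=h(x)$. By (3.1), for *every* convex $1$-Lipschitz function $\phi$ on $C$, the function $\phi\circ\Phi+h$ is pre-invex with this one kernel. Taking $\lambda=1$ in (3.1) shows that it has the same infimum as $\phi$.

**THEOREM 3.2.** *Let $Y$ be separable, and let $U\subseteq Y$ be a nonempty open convex set with $U+K=U$. Then $U=f(\mathbb R^n)+K=U(f)$ for some $K$-pre-invex $f\colon\mathbb R^n\to Y$ which is*

(a) *locally Lipschitz and directionally differentiable, if $n=2$;*

(b) *of class $C^\infty$, if $n\geqslant3$.*

*In particular this holds for $U=U(g)$, where $g$ is any $K$-convexlike function with values in $Y$.*

PROOF: Choose $r\in K$ such that the closed unit ball about $r$ lies in $K$. Then $a\leqslant\|a\|r$ for all $a\in Y$.

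(a) Apply Theorem 3.1 with $C=U$ and put $f=\Phi+hr$, which takes values in $U$. Since $U$ is open, any $b\in U$ has the form $w+\varepsilon r$ with $w\in U$ and $\varepsilon>0$. By (3.1), for each $y$ there is $d$ such that

$$f(y+\lambda d)\leqslant(1-\lambda)f(y)+\lambda b,\qquad0\leqslant\lambda\leqslant1.\tag{3.6}$$

Taking $b=f(x)$ gives (1.1). Taking $\lambda=1$ gives $U=f(\mathbb R^2)+K$, and then $U(f)=U+\operatorname{int}K=U$.

(b) It suffices to treat $n=3$, since further variables can be ignored. Let $f$ be as in (a). Take a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(z-j)=1$. Using partitions of unity, take smooth maps $f_j\colon\mathbb R^2\to Y$ with $\|f_j-f\|\leqslant\delta e^{-j}$ for $j\in\mathbb Z$. Define the smooth map

$$F(y,z)=\sum_j\chi(z-j)f_j(y)+e^{-z}r.$$

If $\delta$ is small, both $\sum_j\chi(z-j)(f_j-f)$ and its $z$-derivative have norm at most $\frac12e^{-z}$. Hence

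$$f(y)+\tfrac12e^{-z}r\leqslant F(y,z)\leqslant f(y)+\tfrac32e^{-z}r,\tag{3.7}$$

$$F(y,z')\leqslant F(y,z)-\tfrac12(e^{-z}-e^{-z'})r\qquad(z'\geqslant z).\tag{3.8}$$

By (3.7), $F$ takes values in $U$. As in (a), it remains to prove (3.6) for $F$.

Fix $(y,z)$ and $b\in U$. Choose $\varepsilon>0$ with $b-\varepsilon r\in U$, and let $d$ be given by (3.6) for $y$ and $b-\varepsilon r$. We show that, for large $N$,

$$D(\lambda)=F(y+\lambda d,z+\lambda N)-(1-\lambda)F(y,z)-\lambda b\leqslant0,\qquad0\leqslant\lambda\leqslant1.$$

Put $\gamma=\frac12e^{-z}$. By smoothness there is $M\geqslant\gamma$ such that $\|F(y+\lambda d,z)-(1-\lambda)F(y,z)-\lambda b\|\leqslant M\lambda$ on $[0,1]$. Then (3.8) gives

$$D(\lambda)\leqslant\big(M\lambda-\gamma(1-e^{-\lambda N})\big)r.$$

The coefficient of $r$ is convex in $\lambda$ and vanishes at $0$. For large $N$ it is negative at $\lambda_0=\gamma/(2M)$. So $D\leqslant0$ on $[0,\lambda_0]$. For $\lambda\geqslant\lambda_0$, the choice of $d$ and (3.7) give

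$$D(\lambda)\leqslant\big(3\gamma e^{-\lambda_0N}-(1-\lambda)\gamma-\lambda\varepsilon\big)r,$$

and for large $N$ this coefficient is negative throughout $[\lambda_0,1]$. ∎

Consider finally the program and dual objective studied in [**13**]:

$$\text{(P)}\quad\text{minimise } f(x)\text{ subject to }-g(x)\in K,\qquad\qquad\varphi(v)=\inf_{x\in S}\{f(x)+vg(x)\},$$

where $v$ ranges over the dual cone $K^\star$. The Slater condition requires $-g(\bar x)\in\operatorname{int}K$ for some $\bar x$.

**THEOREM 3.3.** *Both of the following hold for locally Lipschitz, directionally differentiable functions on $\mathbb R^2$, and for $C^\infty$ functions on $\mathbb R^n$ with $n\geqslant3$.*

(a) *For every $m\geqslant2$ there is a pre-invex $(f_1,\dots,f_m)$ such that any $m-1$ of the inequalities $f_i<0$ have a common solution, while the $m$ inequalities $f_i\leqslant0$ have none.*

(b) *Let $Y$ be separable, let $(f,g)\colon S\to\mathbb R\times Y$ be $(\mathbb R_+\times K)$-convexlike on an arbitrary set $S$, and let (P) satisfy the Slater condition. Then there is an $(\mathbb R_+\times K)$-pre-invex pair whose program satisfies the Slater condition and has the same infimum and the same function $\varphi$ as (P).*

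PROOF: For (a), apply Theorem 3.2 to $U=\{w\in\mathbb R^m:\sum w_i>0\}$.

For (b), apply it to $U=U(f,g)$. It suffices to check that $U$ determines the data in question. First, $\varphi(v)=\inf\{a+vb:(a,b)\in U\}$. Second, the Slater condition says that $(\bar a,0)\in U$ for some $\bar a$.

Third, the infimum of (P) is $\inf\{a:(a,0)\in U\}$. Indeed, if $(a,0)\in U$, then some feasible $x$ has $f(x)<a$. Conversely, if $x$ is feasible, then $(f(x),0)\in\operatorname{cl}U$, so the open segment from this point to $(\bar a,0)$ lies in $U$. ∎

**Remark.** By Theorem 1.3, the functions in (a) with $m\geqslant n+2$ admit no kernel continuous in its second variable. The construction also uses the unboundedness of the domain, and the programs in (b) do not attain their infima. We do not decide whether the Helly property holds for all continuous pre-invex functions on compact subsets of $\mathbb R^n$.
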